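# Optimal confidence exponents for state tomography with 2-designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected least squares (PLS) reconstructs a rank-$r$ state in dimension $d$ from $n$ outcomes of a 2-design measurement. Guţă, Kahn, Kueng and Tropp showed that the probability of a trace-norm error above $\epsilon$ decays with an exponent of order at least $n\epsilon^2/(r^2d)$. We determine how far this exponent can be improved, for $\epsilon\le 1/10$ and $n\gtrsim r^2d\epsilon^{-2}\log d$. PLS achieves $n\epsilon^2/(d\sqrt r)$ for every 2-design, and we construct 2-designs on which no estimator does better. For each SIC-POVM and each complete set of mutually unbiased bases, the optimal exponent is fixed by a restricted isometry constant of the measurement vectors, and PLS attains it. For the standard mutually unbiased bases in square dimension, it is $n\epsilon^2/(d+r\sqrt d)$. All exponents are up to universal constants. As a consequence, distinguishing two known states with a 2-design takes $\Theta(d^{3/2}/\epsilon^2)$ copies in the worst case.

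## I. Introduction

An error bar in quantum state tomography consists of a radius $\epsilon$ and a failure probability $\delta$. Projected least squares is a simple estimator for which both are under rigorous control [1–3]. For any 2-design measurement, Guţă, Kahn, Kueng and Tropp [1] proved that
$$n=O\big(r^2d\,\epsilon^{-2}\log(d/\delta)\big)$$
copies suffice for a state of rank $r$. At constant $\delta$, this is optimal for nonadaptive single-copy measurements up to logarithmic factors [4,5]. Those lower bounds do not show whether $\log(1/\delta)$ must be multiplied by $r^2d$.

Earlier work explains a factor of $d$. Mutually unbiased bases (MUBs) distinguish some orthogonal pure states with bias only $O(1/d)$ [6,7]. Floors on the Fisher information of designs were studied recently in [8,9], and the floor of order $1/d$ in [8] corresponds to the case $r=1$ below. For mixed states, the single-shot bound of Matthews, Wehner and Winter [7] leaves the number of copies needed for discrimination between $d$ and $d^2$. The usual variance bound for MUB shadows [10] gives $rd$. Large-deviation rates for tomography are treated more generally in [11,12].

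We show that the correct factor is $d\sqrt r$. The lower bound comes from a mechanism that is absent for pure states. Two mixed states may differ on only a few outcomes. A pure component shared by both can make those outcomes frequent, and the resulting shot noise hides the difference.

### A. Background and estimator

For a unit vector $v$ and a Hermitian matrix $A$, write $P_v=|v\rangle\langle v|$ and $A(v)=\langle v|A|v\rangle$. A *2-design* is a list of unit vectors $v_1,\dots,v_m\in\mathbb C^d$, with repetitions allowed, such that
$$\frac1m\sum_{i=1}^mA(v_i)B(v_i)=\frac{\operatorname{tr}A\operatorname{tr}B+\operatorname{tr}AB}{d(d+1)}\tag{1}$$
for all Hermitian $A,B$. A *3-design* also reproduces the Haar averages of triple products. Outcome $i$ occurs with probability $(d/m)\rho(v_i)$.

Two families receive special attention.

- A *SIC-POVM* has $m=d^2$ vectors, with pairwise squared overlaps $1/(d+1)$.
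- A *complete set of MUBs* consists of $d+1$ orthonormal bases, with squared overlaps $1/d$ between different bases.

An outcome $v$ yields the matrix $X=(d+1)P_v-I$, whose mean is $\rho$. The least-squares estimator $\hat L_n$ is the average of $n$ such matrices. The PLS estimator is the nearest state in Frobenius norm [1,3]:
$$\hat\rho_n=(\hat L_n-x_0I)_+ ,\tag{2}$$
where $x_0\ge0$ makes the trace equal to one.

Throughout, $d\ge2$, $1\le r\le d$ and $0<\epsilon\le1/10$. The letters $c,C$ denote positive universal constants that may change between occurrences. We fix a sufficiently large universal $C_0$ and set
$$n_0=C_0\,r^2d\,\epsilon^{-2}\log d .$$
The *failure probability* of a possibly randomized estimator $\tilde\rho$ is
$$F(\tilde\rho)=\sup_{\operatorname{rank}\rho\le r}\Pr\big[\|\tilde\rho-\rho\|_1>\epsilon\big].$$

| Measurement | Bound in [1] | PLS | Best estimator |
|---|---|---|---|
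| Worst 2-design | $r^2d$ | $d\sqrt r$ | $d\sqrt r$ |
| Any SIC-POVM or complete MUBs | $r^2d$ | $d\Lambda_r$ | $d\Lambda_r$ |
| Standard MUBs, $d$ a square | $r^2d$ | $d+r\sqrt d$ | $d+r\sqrt d$ |
| 3-design with $m$ outcomes | $r^2d$ | at least $\epsilon d/\log m$ | $r$ |
| Uniform POVM | $r^2$ | $r$ | $r$ |

*Table I. The order of $G$ in $F=\exp(-n\epsilon^2/G)$, for $n\ge n_0$. The last two rows assume $r\ge2$. The quantity $\Lambda_r$ is defined in Eq. (4).*

## II. Results

### A. The optimal exponent for general 2-designs

Let $t_r(\rho)$ be the sum of all but the $r$ largest eigenvalues of $\rho$.

**Theorem 1 (Tail bound for PLS).** *For every 2-design, every state $\rho$ and $n\ge n_0$,*
$$\Pr\big[\|\hat\rho_n-\rho\|_1>\epsilon+2t_r(\rho)\big]\le\exp\Big(-\frac{c\,n\epsilon^2}{d\sqrt r}\Big).$$

**Theorem 2 (Matching example).** *For every $d$ and $r$ there is a 2-design such that, for all $n\ge1$ and $\epsilon\le1/10$, every estimator obeys*
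$$F(\tilde\rho)\ge\frac14\exp\Big(-\frac{C\,n\epsilon^2}{d\sqrt r}\Big).$$

Two points deserve comment.

(i) *Confidence has an additive cost.* PLS achieves $F\le\delta$ once
$$n\ge \frac{Cd}{\epsilon^2}\Big(r^2\log d+\sqrt r\,\log\frac1\delta\Big).\tag{3}$$
For $\delta\le1/100$, no estimator can reduce the second term on all 2-designs. If also $\log(1/\delta)\ge r^{3/2}\log d$, the whole bound is optimal in the worst case.

(ii) *No tuning is needed.* The estimators in Theorem 2 may depend on $r$ and $\epsilon$. PLS uses neither.

*Proof sketch.* The error of PLS is controlled by the largest error of $\hat L_n$ on a projector of rank at most $r$. Each such projector is estimated with single-shot variance $O(d\sqrt r)$, and Talagrand's inequality gives Theorem 1.

For Theorem 2, split $\mathbb C^d$ into five blocks. A measure invariant under block-diagonal unitaries is a 2-design as soon as the squared lengths of the block components have the right second moments. This reduction is in the spirit of [13]. We match the moments with seven orbits, five of which carry no information about a chosen pair of states. Shared pure components then add noise to the other two. ∎

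### B. Optimality for every SIC-POVM and every complete set of MUBs

For these measurements the exponent can be determined individually. Define
$$\Lambda_r=\max_{|S|\le r}\Big\|\sum_{i\in S}P_{v_i}\Big\|_\infty .\tag{4}$$
In the language of compressed sensing, $\Lambda_r-1$ is the upper restricted isometry constant of order $r$ of the matrix with columns $v_i$.

**Theorem 3 (Exponent of a given measurement).** *Fix a SIC-POVM or a complete set of MUBs. Theorem 1 holds with $d\Lambda_r$ in place of $d\sqrt r$. Conversely, for all $n\ge1$, every estimator obeys*
$$F(\tilde\rho)\ge\frac14\exp\Big(-\frac{C\,n\epsilon^2}{d\Lambda_r}\Big).$$

*Proof sketch.* Split a nearly maximizing set $S$ into two halves and form a mixture over each. The two mixtures are far apart in trace norm, but their outcome distributions differ mainly on $S$. Mixing both with the top eigenvector in Eq. (4) raises the probability of $S$ by a factor of order $\Lambda_r$. ∎

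### C. Confidence regions and state discrimination

Put $G_r=d\sqrt r$ for a general 2-design, and $G_r=d\Lambda_r$ in the setting of Theorem 3.

**Corollary 1 (Confidence regions).** *Let $\hat r=\operatorname{rank}\hat\rho_n$ and $\delta\le1/100$. For every state and every $n\ge1$, the trace-norm ball around $\hat\rho_n$ of radius*
$$C\sqrt{\frac{\hat r^2d\log d+G_{\hat r}\log(1/\delta)}{n}}$$
*contains $\rho$ with probability at least $1-\delta$. If $\operatorname{rank}\rho\le r$, the same holds with $r$ in place of $\hat r$.*

*Conversely, take a measurement from Theorem 2 or 3, and any region with coverage $1-\delta$ on states of rank at most $r$. For some such state, with probability at least $2/3$, its diameter is at least $c\min\{1,\sqrt{G_r\log(1/\delta)/n}\}$.*

The same quantity governs a task at constant confidence.

**Corollary 2 (Two known states).** *With any 2-design, $CG_r/\epsilon^2$ copies suffice to distinguish two known states of rank at most $r$ and trace-norm distance at least $\epsilon$, with both error probabilities at most $1/10$. For the measurements in Theorems 2 and 3, some such pair requires $cG_r/\epsilon^2$ copies.*

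At $r=d$, the worst case is therefore $\Theta(d^{3/2}/\epsilon^2)$.

### D. Higher designs and the uniform POVM

For 3-designs the measurement permits a much better exponent, but PLS need not attain it.

**Theorem 4.** *Let $n\ge n_0$.*

*(a) For the uniform POVM, $F(\hat\rho_n)\le e^{-cn\epsilon^2/r}$. For every 3-design, some estimator obeys the same bound.*

*(b) If $r\ge2$, then for every 2-design and for the uniform POVM, every estimator has $F\ge\frac14e^{-Cn\epsilon^2/r}$.*

*(c) For every 2-design with $m$ outcomes, there is a pure state with*
$$\Pr\big[\|\hat\rho_n-\rho\|_1>\epsilon\big]\ge\tfrac12\,m^{-9\epsilon n/d}.$$

Theorem 2 of [1] gives PLS a dimension-free exponent for the uniform POVM. By (c), this can extend to a finite design only if $m\ge e^{c\epsilon d}$. At fixed $\epsilon$ it therefore fails for multi-qubit stabilizer states, which form a 3-design with $\log m=O(\log^2d)$.

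Parts (a) and (b) use standard methods and are included to complete Table I. The 3-design estimator is the median-of-means construction of Lugosi and Mendelson [14], combined with the variance formula of [15]. Part (c) is related to the heavy tails of Clifford shadows found in [16].

## III. Explicit values of $\Lambda_r$

By the *standard MUBs* we mean the finite-field construction in prime-power dimension [17], recalled in Appendix E.

**Proposition 1.** *Every SIC-POVM and every complete set of MUBs obeys*
$$\max\Big\{1,\frac{c\,r\log d}{d}\Big\}\le\Lambda_r\le1+\frac{r-1}{\sqrt d}.$$
*For the standard MUBs, in addition:*

*(a) if $d$ is a square, then $\Lambda_r\ge\lfloor r/\sqrt d\rfloor$;*

*(b) if $d$ is a prime or a power of two, then $\Lambda_r\ge c\,(r/\sqrt d)^{2/3}$.*

**Low rank.** For $r\le\sqrt d$, all these measurements have $G_r=\Theta(d)$. The factor $r^2$ in front of $\log(1/\delta)$ disappears entirely.

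**Square dimensions.** Here the standard MUBs have $G_r=\Theta(d+r\sqrt d)$. On an even number of qubits and at full rank, they are therefore as bad as any 2-design. The pure component responsible is built from a subfield, in analogy with the Dirac comb of [18].

**Prime dimensions.** There are no proper subfields, but $G_d$ is still at least of order $d^{4/3}$.

## IV. Conclusion and Outlook

For 2-designs, the rank factor $r^2$ in the exponent of [1] can be lowered to $\sqrt r$ and no further, whatever estimator is used. PLS has the optimal exponent for the worst 2-design and for each SIC-POVM or complete set of MUBs. In those cases, any further gain requires a different measurement.

**Outlook.** We have not addressed the $\log d$ in the first term of Eq. (3), or the Pauli measurements of [1]. We also do not control the number of outcomes in Theorem 2. For the standard MUBs in prime dimension, our bounds leave $G_d$ between $d^{4/3}$ and $d^{3/2}$. By Theorem 3, closing this gap is a restricted isometry problem for quadratic chirps, of the kind studied in [19].

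# Appendix

**Outline.** Appendix A proves the upper bounds for PLS. Appendix B reduces the lower bounds to the construction of pairs of states. Appendices C and D construct these pairs for Theorems 2 and 3. Appendix E proves Proposition 1, and Appendix F proves Theorem 4.

## A. Upper bounds

Put $E=\hat L_n-\rho$ and
$$\kappa_r=\max\{|\operatorname{tr}\Pi E|:\ \Pi\text{ a projector of rank at most }r\}.$$
The following lemma sharpens Proposition 1 of [1], which has $r\|E\|_\infty$ in place of $\kappa_r$.

**Lemma 1.** *We have $\|\hat\rho_n-\rho\|_1\le4\kappa_{\hat r}$. For every $r$, we also have $\|\hat\rho_n-\rho\|_1\le4\kappa_r+2t_r(\rho)$.*

*Proof.* Let $\Pi$ project onto the positive eigenspace of $\hat\rho_n-\rho$. Its rank is at most $\hat r$. Write $\hat L_n=L_+-L_-$ for the decomposition into positive and negative parts. Equation (2) gives $\hat\rho_n\le L_+=\hat L_n+L_-$, so
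$$\tfrac12\|\hat\rho_n-\rho\|_1=\operatorname{tr}\Pi(\hat\rho_n-\rho)\le\operatorname{tr}\Pi E+\operatorname{tr}\Pi L_- .$$
The last term is at most the sum of the $\hat r$ largest eigenvalues of $L_-$. This sum equals $-\operatorname{tr}\Pi'\hat L_n\le-\operatorname{tr}\Pi'E$ for a projector $\Pi'$ of rank at most $\hat r$. This proves the first claim, and the second when $r\ge\hat r$.

Now let $r<\hat r$, and let $\hat P$ project onto the range of $\hat\rho_n$. Then
$$\hat rx_0=\operatorname{tr}\hat P\hat L_n-1\le\operatorname{tr}\hat PE .$$
Thus $x_0$ is at most the mean of the $\hat r$ largest eigenvalues of $E$, and hence at most the mean of the $r$ largest. So $rx_0\le\kappa_r$.

Let $\rho_r$ be the truncation of $\rho$ to its $r$ largest eigenvalues. The projector $\Pi$ onto the positive eigenspace of $\rho_r-\hat\rho_n$ has rank at most $r$. Since $\rho_r\le\rho$ and $\hat\rho_n\ge\hat L_n-x_0I$,
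$$\tfrac12\|\rho-\hat\rho_n\|_1\le t_r(\rho)+\operatorname{tr}\Pi(\rho_r-\hat\rho_n)\le t_r(\rho)-\operatorname{tr}\Pi E+rx_0\le t_r(\rho)+2\kappa_r.\qquad∎$$

**Lemma 2.** *For every state $\rho$ and every projector $\Pi$ of rank at most $r$, we have $\operatorname{Var}(\operatorname{tr}\Pi X)\le3G_r$.*

*Proof.* Let $A=\Pi-(\operatorname{tr}\Pi)I/d$. Then $A$ is traceless, $|A(v)|\le1$ and $\operatorname{tr}A^2\le r$. The variable $\operatorname{tr}\Pi X$ differs from $(d+1)A(v)$ by a constant, so
$$\operatorname{Var}(\operatorname{tr}\Pi X)\le(d+1)^2\,\frac dm\sum_i\rho(v_i)A(v_i)^2 .\tag{5}$$
Use $A(v_i)^2\le|A(v_i)|$, then Cauchy–Schwarz and Eq. (1). The right side is at most
$$d(d+1)^2\sqrt{\frac{2}{d(d+1)}}\sqrt{\frac{r}{d(d+1)}}=(d+1)\sqrt{2r}\le3d\sqrt r .$$

For a SIC-POVM or complete MUBs, $d^2\le m\le d(d+1)$. The numbers $A(v_i)^2$ lie in $[0,1]$ and, by Eq. (1), sum to at most $r$. The sum in Eq. (5) is therefore at most the sum of the $r$ largest values of $\rho(v_i)$, which is at most $\Lambda_r$. This gives the bound $(d+1)^2\Lambda_r/d\le3d\Lambda_r$. ∎

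We use two concentration results. First, $\|X-\rho\|_\infty\le d+1$ and $\|\mathbb EX^2\|_\infty\le2d$, as computed in [1]. The matrix Bernstein inequality [20, Theorem 6.1.1] then gives
$$\mathbb E\|E\|_\infty\le C\Big(\sqrt{\frac{d\log d}{n}}+\frac{d\log d}{n}\Big).\tag{6}$$

Second, we use Bousquet's form of Talagrand's inequality [21]. Let $Z$ be the supremum of the empirical means, over $n$ i.i.d. samples, of a countable family of centered functions. Suppose the functions are bounded by $b$ in absolute value and have variance at most $V$. Then, with probability at least $1-e^{-x}$,
$$Z\le2\,\mathbb EZ+\sqrt{2Vx/n}+4bx/(3n).$$

Apply this to the functions $\pm\operatorname{tr}\Pi(X-\rho)$, with $\Pi$ in a countable dense set of projectors of rank at most $r$. Here $b=d+1\le2G_r$, $V=3G_r$ and $\mathbb E\kappa_r\le r\,\mathbb E\|E\|_\infty$. With probability at least $1-e^{-x}$, we obtain
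$$\kappa_r\le C(\sqrt y+y),\qquad y=\frac{r^2d\log d+G_rx}{n}.\tag{7}$$

*Proof of Theorem 1 and the upper bound in Theorem 3.* For $n\ge n_0$ and $x=cn\epsilon^2/G_r$, Eq. (7) gives $\kappa_r\le\epsilon/4$. Apply Lemma 1. ∎

*Proof of the upper bounds in Corollaries 1 and 2.* Take $x=\log(d/\delta)$ in Eq. (7) and a union bound over $r=1,\dots,d$. Since $G_r\le r^2d$, the term $G_r\log d$ is absorbed. If $y\le1$, Lemma 1 gives the stated radius. If $y>1$, that radius exceeds 2 for large enough $C$, and the claim is trivial.

For Corollary 2, let $\Pi$ project onto the positive eigenspace of the difference of the two states. Its rank is at most $r$, and the two means of $\operatorname{tr}\Pi X$ differ by at least $\epsilon/2$. Lemma 2 and Chebyshev's inequality finish the proof. ∎

## B. Reduction to pairs of states

Given states $\rho_\pm$, let $p$ be the outcome distribution of $\tau=(\rho_++\rho_-)/2$. Write their outcome distributions as $p_i(1\pm h_i)$, with $h_i=0$ when $p_i=0$. Put $\chi=\sum_ip_ih_i^2$.

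**Definition.** The pair is *$G$-hard at accuracy $\epsilon$* if both states have rank at most $r$ and
$$\|\rho_+-\rho_-\|_1>2\epsilon,\qquad\max_i|h_i|\le\tfrac12,\qquad\chi\le C\epsilon^2/G .$$

**Lemma 3.** *Suppose a measurement has a $G$-hard pair at every accuracy $\epsilon\le1/10$. Then every estimator has $F\ge\frac14e^{-Cn\epsilon^2/G}$. The lower bounds of Corollaries 1 and 2 hold with $G$ in place of $G_r$.*

*Proof.* The single-shot likelihood ratio has second moment
$$\sum_i\frac{p_i(1+h_i)^2}{1-h_i}=1+\sum_i\frac{4p_ih_i^2}{1-h_i}\le1+8\chi .$$
By Cauchy–Schwarz, every event $\mathcal A$ determined by $n$ outcomes and independent randomness obeys
$$\Pr\nolimits_+[\mathcal A]^2\le e^{8n\chi}\Pr\nolimits_-[\mathcal A].\tag{8}$$

For an estimator, let $\mathcal A$ be the event that it lies within $\epsilon$ of $\rho_+$. This event is a failure under $\rho_-$. Either $\Pr_+[\mathcal A]<1/2$, so that $F>1/2$, or Eq. (8) gives $\Pr_-[\mathcal A]\ge\frac14e^{-8n\chi}$.

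For a test with both errors at most $1/10$, Eq. (8) gives $e^{8n\chi}\ge8.1$. Hence $n\ge cG/\epsilon^2$.

For a confidence region, take $\epsilon=\min\{1/10,\,c\sqrt{G\log(1/\delta)/n}\}$, so that $16n\chi\le\log(1/\delta)$. Let $\mathcal A$ be the event that the region misses $\rho_-$. Equation (8) gives $\Pr_+[\mathcal A]\le\delta^{1/4}$. Under $\rho_+$, the region therefore contains both states with probability at least $1-\delta-\delta^{1/4}\ge2/3$. ∎

In all constructions below, $\eta=5\epsilon\le1/2$.

**A pure pair.** Let $v,w$ be unit vectors with $P_v\ne P_w$. On their span, choose Bloch axes such that $\sigma_z$ is proportional to $P_v-P_w$ and $\sigma_y(v)=\sigma_y(w)=0$. With $I_2$ the projector onto the span, set
$$\rho_\pm=\tfrac12\big(I_2+\sqrt{1-\eta^2}\,\sigma_y\pm\eta\sigma_z\big).\tag{9}$$
These are pure states at distance $2\eta$. At the outcomes $v$ and $w$ we have $\tau(\cdot)=1/2$ and $|h|\le\eta$. At any outcome that has equal squared overlap with $v$ and $w$, we have $h=0$.

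## C. Proof of Theorem 2

### 1. Designs from a matrix identity

Let $\mathbb C^d=\bigoplus_aH_a$, with projectors $Q_a$ and dimension vector $\mathbf d=(d_a)$. Blocks of dimension zero are discarded. The *profile* of a unit vector $v$ is the probability vector $z_a=Q_a(v)$.

**Lemma 4.** *Suppose that*
$$\mathbf d\mathbf d^{\mathsf T}+\operatorname{diag}(\mathbf d)=\sum_j\gamma_j\,y_jy_j^{\mathsf T},\tag{10}$$
*where the $\gamma_j$ are positive rationals and the $y_j$ are nonzero vectors of nonnegative integers. Then there is a 2-design made up of parts indexed by $j$. Part $j$ has profile $y_j/\|y_j\|_1$ and contains a fraction*
$$w_j=\frac{\gamma_j\|y_j\|_1^2}{d(d+1)}$$
*of the vectors.*

*Proof.* Summing all entries of Eq. (10) shows that $\sum_jw_j=1$. The unit vectors with a given profile form one orbit of the block-diagonal unitary group. Let $\mu$ be the mixture, with weights $w_j$, of the invariant measures on these orbits. By Eq. (10),
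$$\int z_az_b\,d\mu=\frac{d_ad_b+\delta_{ab}d_a}{d(d+1)},$$
which is also the Haar value.

Under this group, $\mathrm{Sym}^2(\mathbb C^d)$ splits into the pairwise inequivalent irreducible representations $\mathrm{Sym}^2(H_a)$ and $H_a\otimes H_b$ for $a<b$. By Schur's lemma, $\int P_v^{\otimes2}d\mu$ is block diagonal and scalar on each. Its traces there are $\int z_a^2\,d\mu$ and $2\int z_az_b\,d\mu$. It therefore equals the Haar average of $P_v^{\otimes2}$.

To obtain a finite list, we use the theorem of Seymour and Zaslavsky [22]. On a path-connected space with a probability measure of full support, the integrals of finitely many continuous integrable functions equal their averages over some finite set. Apply this to the entries of $P_v^{\otimes2}$ on each orbit. Since the $w_j$ are rational, repeating the resulting sets gives the required proportions. ∎

### 2. The construction for $r\ge4$

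Let $s=\lfloor\sqrt{r/2-1}\rfloor\ge1$. Then $2(1+s^2)\le r\le10s^2$. Take five blocks, with
$$\mathbf d=(1,\ s^2,\ 1,\ s^2,\ d_5),\qquad d_5=d-2(1+s^2).$$
Define
$$a_1=(1,s,0,0,0),\quad b_1=(1,-s,0,0,0),$$
$$a_2=(0,0,1,s,0),\quad b_2=(0,0,1,-s,0).$$
The matrix $\frac12(a_ka_k^{\mathsf T}+b_kb_k^{\mathsf T})$ equals $\operatorname{diag}(1,s^2)$ on the corresponding two coordinates. Hence
$$\mathbf d\mathbf d^{\mathsf T}+\operatorname{diag}(\mathbf d)=\frac12\sum_{k=1}^2a_ka_k^{\mathsf T}+\frac14\sum_{k=1}^2\sum_\pm(\mathbf d\pm b_k)(\mathbf d\pm b_k)^{\mathsf T}+d_5\,e_5e_5^{\mathsf T}.$$
All seven vectors are nonnegative, so Lemma 4 supplies a 2-design. It does not depend on $\epsilon$.

Now set
$$\tau=\frac{Q_1+Q_3}{4}+\frac{Q_2+Q_4}{4s^2},\qquad\Delta=sQ_1+Q_2-sQ_3-Q_4,\qquad\rho_\pm=\tau\pm\frac{\eta}{4s^2}\Delta .$$
These are states of rank $2(1+s^2)\le r$. Their distance is $\eta(1+1/s)>2\epsilon$.

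The value $\Delta(v)$ is the inner product of the profile of $v$ with $(s,1,-s,-1,0)$. This vector is orthogonal to $\mathbf d$, $b_1$, $b_2$ and $e_5$. Thus $h=0$ except on the two parts with profiles $a_k/(1+s)$.

These two parts together contain a fraction $(1+s)^2/(d(d+1))$ of the design. On them,
$$\tau(v)=\frac1{4s},\qquad|\Delta(v)|=\frac{2s}{1+s},\qquad|h|=\frac{2\eta}{1+s}\le\frac12 .$$
Therefore
$$\chi=\frac{(1+s)^2}{d(d+1)}\cdot\frac{d}{4s}\cdot\frac{4\eta^2}{(1+s)^2}=\frac{\eta^2}{s(d+1)} .$$
The pair is $d\sqrt r$-hard.

### 3. The construction for $r\le3$

Take $\mathbf d=(1,1,d-2)$, and use $\mathbf d\mathbf d^{\mathsf T}+\sum_ad_ae_ae_a^{\mathsf T}$ as the right side of Eq. (10). Let $v,w$ span the first two blocks, and take the pure pair (9). Only the parts with profiles $e_1$ and $e_2$ have $h\ne0$. Each contains a fraction $1/(d(d+1))$ of the design, so $\chi\le\eta^2/(d+1)$. The pair is again $d\sqrt r$-hard.

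In both cases, Lemma 3 gives Theorem 2. ∎

## D. Proof of the lower bound in Theorem 3

We first show that sparse combinations of the measurement projectors have large trace norm. The argument uses the square-root measurement estimate of [23].

**Lemma 5.** *Let $v_1,\dots,v_k$ be unit vectors with pairwise squared overlaps at most $1/d$, where $k\le d/4$. For all real $c_i$,*
$$\Big\|\sum_ic_iP_{v_i}\Big\|_1\ge\frac12\sum_i|c_i| .$$

*Proof.* Let $\Gamma$ be the Gram matrix. Write the matrix with columns $v_i$ as $U\Gamma^{1/2}$, where $U$ has orthonormal columns $u_i$. For $x\ge0$ we have $\sqrt x\ge(3x-x^2)/2$. Since $(\Gamma^2)_{ii}\le5/4$,
$$\langle u_i|v_i\rangle=(\Gamma^{1/2})_{ii}\ge7/8 .$$
The matrix $W=\sum_i\operatorname{sign}(c_i)P_{u_i}$ has operator norm at most one. It satisfies
$$c_iW(v_i)\ge|c_i|\big(2|\langle u_i|v_i\rangle|^2-1\big)\ge|c_i|/2 .$$
Sum over $i$. ∎

**Bounded $\Lambda_r$.** Suppose $\Lambda_r<24$. Take the pair (9) for two measurement vectors, chosen from the same basis in the MUB case. Every other measurement vector has equal squared overlap with the two. So $\chi\le(d/m)\eta^2\le\eta^2/d$, and the pair is $d\Lambda_r$-hard.

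**Large $\Lambda_r$.** Suppose $\Lambda_r\ge24$, so that $d\ge r\ge24$. Put $k=\min\{r-1,\lfloor d/4\rfloor\}\ge r/8$. Splitting a maximizing set into eight parts shows that $\Lambda:=\Lambda_k\ge\Lambda_r/8\ge3$.

Choose a set $S$ with $|S|\le k$ and a unit vector $\psi$ such that the numbers $\beta_i=|\langle v_i|\psi\rangle|^2$ sum to $\Lambda$ over $S$. Since $\beta_i\le1$, a greedy split $S=S_+\cup S_-$ gives
$$M_\pm:=\sum_{i\in S_\pm}\beta_i\ge\frac{\Lambda-1}{2}\ge\frac\Lambda3 .$$
Put $c_i=\pm\beta_i/M_\pm$ on $S_\pm$, and $c_i=0$ elsewhere. Then
$$\sum_ic_i=0,\qquad\sum_i|c_i|=2,\qquad|c_i|\le3\beta_i/\Lambda .$$
Define
$$\tau=\frac12P_\psi+\frac14\sum_i|c_i|P_{v_i},\qquad\Delta=\sum_ic_iP_{v_i},\qquad\rho_\pm=\tau\pm\frac\eta4\Delta .$$
These are states of rank at most $k+1\le r$, and $|h_i|\le\eta$. By Lemma 5, their distance is at least $\eta/2>2\epsilon$.

It remains to bound
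$$\chi=\frac dm\cdot\frac{\eta^2}{16}\sum_j\frac{\Delta(v_j)^2}{\tau(v_j)},\tag{11}$$
where terms with $\tau(v_j)=0$ are omitted. Since $\tau(v_j)\ge\beta_j/2$,
$$\sum_j\frac{c_j^2}{\tau(v_j)}\le\frac6\Lambda\sum_j|c_j|=\frac{12}\Lambda .\tag{12}$$

For a SIC-POVM, $\Delta(v_j)=c_j\,d/(d+1)$. So the sum in Eq. (11) is at most $12/\Lambda$.

For MUBs, let $c(B)$ be the sum of the $c_i$ over a basis $B$. For $v_j\in B$, we have $\Delta(v_j)=c_j-c(B)/d$. The $\beta_i$ sum to one over $B$, so $\sum_{i\in B}|c_i|\le3/\Lambda\le1$. The coefficients outside $B$ thus have total modulus at least one, which gives $\tau(v_j)\ge1/(4d)$. Consequently,
$$\sum_B\sum_{j\in B}\frac{c(B)^2}{d^2\,\tau(v_j)}\le4\sum_Bc(B)^2\le\frac{24}\Lambda .$$
Together with Eq. (12), this bounds the sum in Eq. (11) by $72/\Lambda$.

In both cases $\chi\le5\eta^2/(d\Lambda)$. The pair is $d\Lambda_r$-hard, and Lemma 3 applies. ∎

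## E. Proof of Proposition 1

**General bounds.** The upper bound is Gershgorin's theorem for the Gram matrix, and $\Lambda_r\ge1$ is immediate.

Put $\beta=1-d^{-1/(d-1)}\ge c\log d/d$. A Haar-random $\psi$ has $|\langle v_i|\psi\rangle|^2\ge\beta$ with probability $(1-\beta)^{d-1}=1/d$. Some $\psi$ therefore satisfies this for at least $m/d\ge r$ indices, and $\Lambda_r\ge r\beta$.

**The standard MUBs.** Let $d$ be a power of the prime $p$, and let $\operatorname{Tr}:\mathbb F_d\to\mathbb F_p$ be the field trace. The Weyl operators are
$$W(a,b)|x\rangle=e^{2\pi i\operatorname{Tr}(bx)/p}|x+a\rangle,\qquad a,b,x\in\mathbb F_d .$$
Two of them commute exactly when $\operatorname{Tr}(ab'-a'b)=0$. Each of the $d+1$ lines $\ell$ through the origin of $\mathbb F_d^2$ gives a joint eigenbasis $B_\ell$. These bases are the standard MUBs.

We use one standard stabilizer fact. If $A$ is an additive subgroup of $\ell$, each joint eigenspace of $\{W(u):u\in A\}$ is spanned by $d/|A|$ vectors of $B_\ell$.

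**Square dimension.** Let $d=q^2$. Choose $\theta\ne0$ whose trace from $\mathbb F_d$ to $\mathbb F_q$ vanishes. The Weyl operators indexed by $K=\mathbb F_q\times\theta\mathbb F_q$ commute. Let $\psi$ be a joint unit eigenvector.

The $q+1$ lines with slopes in $\theta\mathbb F_q\cup\{\infty\}$ each meet $K$ in a subgroup of size $q$. In each of the corresponding bases, $\psi$ lies in the span of $q$ vectors. Collecting these vectors from $\lfloor r/q\rfloor$ bases proves (a).

**Prime dimension.** We may assume that $d=p$ is large. Let $w=\lfloor\sqrt p\rfloor$, and let $\psi(x)$ be proportional to $(w-|x|)_+$ for $|x|<p/2$. Before normalization, its squared norm is of order $w^3$, and its squared increments sum to $2w$. On its support, $|e^{2\pi ix/p}-1|\le2\pi/\sqrt p$.

Thus $W(1,0)$ and $W(0,1)$ each move $\psi$ by at most $C/\sqrt p$. By the triangle inequality,
$$\|W(a,b)\psi-\psi\|\le CN/\sqrt p\qquad\text{for }1\le a,b\le N\le\sqrt p .$$
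The eigenvalues of $W(a,b)$ are the $p$-th roots of unity, each occurring once. By Markov's inequality, at least half the squared norm of $\psi$ lies on eigenvalues within $CN/\sqrt p$ of 1. There are at most $CN\sqrt p$ of these.

At least $N^2/2$ of the pairs $(a,b)$ are coprime. They span distinct lines, because $|ab'-a'b|<p$. Hence $\Lambda_r\ge N^2/4$ whenever $CN^3\sqrt p\le r$. Take the largest such $N$, or use $\Lambda_r\ge1$ if there is none.

**Powers of two.** Let $d=2^k$ and $\mathbb F_d=\mathbb F_2(\alpha)$. Let $V_i$ be the $\mathbb F_2$-span of $1,\alpha,\dots,\alpha^{i-1}$. Choose $\theta\ne0$ with $\operatorname{Tr}(\theta x)=0$ for all $x\in V_{k-1}$. For $j=\lfloor k/2\rfloor$, the Weyl operators indexed by $K=V_j\times\theta V_j$ commute. Let $\psi$ be a joint unit eigenvector.

Let $e\ge1$ be an integer with $\sqrt{2d}\,8^e\le r$, so that $e<j$ and $2e<k$. There are $4^e/2$ coprime pairs $(a,b)$ of binary polynomials of degree $e$. The lines spanned by $(a(\alpha),\theta b(\alpha))$ are distinct, because $ab'-a'b$ has degree less than $k$.

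On each such line, the multiples of $(a(\alpha),\theta b(\alpha))$ by elements of $V_{j-e}$ form a subgroup of $K$. So in each of these bases, $\psi$ lies in the span of $2^{k-j+e}\le\sqrt{2d}\,2^e$ vectors. Hence $\Lambda_r\ge4^e/2$. Taking the largest admissible $e$, or using $\Lambda_r\ge1$ if there is none, completes (b). ∎

## F. Proof of Theorem 4

### 1. Part (a) for the uniform POVM

Let $A$ be traceless Hermitian with $\|A\|_2\le1$. Let $g$ be a standard complex Gaussian vector and $v=g/\|g\|$. Diagonalizing $A$ shows that $\langle g|A|g\rangle$ has $L^q$ norm at most $Cq$ for all $q\ge1$. By Jensen's inequality, so does $dA(v)=\mathbb E[\langle g|A|g\rangle\mid v]$.

The outcome density $d\rho(v)$ has $L^2$ norm at most $\sqrt2$. By Cauchy–Schwarz, the same moment bound holds under the outcome distribution, with a larger constant. The scalar Bernstein inequality [25] now gives
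$$\Pr[|\operatorname{tr}AE|>u]\le2e^{-cnu^2}\qquad(0<u\le1).$$
Since $\operatorname{tr}E=0$, this holds without the assumption that $A$ is traceless.

The Hermitian matrices of rank at most $r$ and Frobenius norm at most one have a $\frac14$-net of size $e^{Crd}$ [24]. A difference of two such matrices splits into two orthogonal pieces of rank at most $r$. So the supremum of $|\operatorname{tr}AE|$ over this set is at most twice its maximum over the net.

Since $\|\Pi\|_2\le\sqrt r$, a union bound gives
$$\Pr[\kappa_r>\epsilon/4]\le\exp(Crd-cn\epsilon^2/r).$$
For $n\ge n_0$, the first term in the exponent is absorbed. Apply Lemma 1. ∎

### 2. Part (a) for 3-designs

For traceless Hermitian $A$, the 3-design property gives [15]
$$\mathbb E(\operatorname{tr}AX)^2=\frac{d+1}{d+2}\big(\operatorname{tr}A^2+2\operatorname{tr}\rho A^2\big).$$
So $\operatorname{Var}(\operatorname{tr}\Pi X)\le3r$ for every projector of rank at most $r$.

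Split the data into $K=\lfloor n/b\rfloor$ blocks of size $b=\lceil1536\,r/\epsilon^2\rceil$, with least-squares estimates $L^{(j)}$. Call a state $\sigma$ of rank at most $r$ *admissible* if, for every projector $\Pi$ of rank at most $r$, more than half of the blocks obey
$$|\operatorname{tr}\Pi(L^{(j)}-\sigma)|<\epsilon/4 .$$
Output an admissible state if one exists. Any two admissible states are within $\epsilon$ in trace norm: apply the definition to the positive projector of their difference, and use a block common to both majorities. It therefore suffices to show that $\rho$ is admissible with the claimed probability.

Let $\varphi(y)=\min\{1,(8|y|/\epsilon-1)_+\}$ and
$$Z=\sup_\Pi\frac1K\sum_j\varphi\big(\operatorname{tr}\Pi(L^{(j)}-\rho)\big).$$
If $Z<1/2$, then $\rho$ is admissible. By Chebyshev's inequality, each summand has mean at most $192r/(b\epsilon^2)\le1/8$. Symmetrization, contraction for the $(8/\epsilon)$-Lipschitz function $\varphi$, and desymmetrization [25] give
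$$\mathbb EZ\le\frac18+\frac{32r}{\epsilon}\,\mathbb E\|\hat L_{Kb}-\rho\|_\infty\le\frac14 .$$
The last step uses Eq. (6) and $Kb\ge n_0/2$.

Changing one block changes $Z$ by at most $1/K$. The bounded differences inequality yields $\Pr[Z\ge1/2]\le e^{-K/8}\le e^{-cn\epsilon^2/r}$. ∎

### 3. Part (b)

We use a random perturbation, as in [26]. Let $Q$ be a projector of rank $k=2\lfloor r/2\rfloor$. On its range, let $R$ be a Haar-random conjugate of a traceless matrix with eigenvalues $\pm1$. Put $\rho_\pm=(Q\pm\eta R)/k$.

These states are at distance $2\eta$. For an outcome $v$ with $Qv\ne0$, we have $h=\eta R(u)$, where $u=Qv/\|Qv\|$. Thus $|h|\le\eta$ and $\mathbb E_Rh^2=\eta^2/(k+1)$. Some choice of $R$ therefore gives an $r$-hard pair, and Lemma 3 applies. For the uniform POVM, replace sums over outcomes by integrals. ∎

### 4. Part (c)

Write $v_1=(\psi+u)/\sqrt2$ with $\psi,u$ orthonormal, and take $\rho=P_\psi$. Outcome 1 has probability $d/(2m)\ge1/m$.

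Put $j=\lceil8\epsilon n/(d+1)\rceil$ and $a=j(d+1)/n$. Since $n\ge n_0$, we have $8\epsilon\le a\le9\epsilon$ and $j\le n/2$. The first $j$ outcomes all equal 1 with probability at least $m^{-j}\ge m^{-9\epsilon n/d}$.

Let $L'$ be the least-squares estimate from the remaining outcomes, which are independent of the first $j$. By Eq. (6) and Markov's inequality, $\|L'-\rho\|_\infty\le\epsilon$ with probability at least $1/2$. When both events occur,
$$\hat L_n=\Big(1-\frac jn\Big)L'+aP_{v_1}-\frac jnI .$$
It follows that $\|\hat L_n\|_\infty\le1+\epsilon+a\le2$ and $|\langle u|\hat L_n|\psi\rangle|\ge a/2-\epsilon\ge3\epsilon$.

By Eq. (2), $\hat\rho_n$ commutes with $\hat L_n$. Therefore
$$3\epsilon\le\big|\langle u|[\hat L_n,\rho-\hat\rho_n]|\psi\rangle\big|\le4\|\rho-\hat\rho_n\|_\infty\le2\|\rho-\hat\rho_n\|_1,$$
where the last step uses that $\rho-\hat\rho_n$ is traceless. So the error exceeds $\epsilon$ whenever both events occur. ∎
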